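# The Price of a Product: Gating Vs. Order in Graph Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are commonly strengthened in two ways: by raising their *order*, so that features live on $k$-tuples of vertices, and by *gating*, that is, multiplying features. On graphs of bounded size, gating adds no expressivity. We determine what it adds when one network must classify graphs of all sizes. Our networks have arbitrary real weights, piecewise polynomial messages, and sum and max aggregation, and they need no margin. We show that order $k$ and $g$ levels of gating can decide an irreducible, sign-changing polynomial inequality between densities of connected patterns exactly when each pattern has a rooted tree decomposition of width at most $k$ that branches at most $g$ times along any root-to-leaf path. Hence gating depth gives a strict hierarchy at every order. We also find the exact exchange rate between the two resources: for $k\ge2$, the least order at which piecewise linear networks express all classifiers of order $k$ and gating depth $g$ is $(k+1)(g+1)-1$.

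## 1 Introduction

The expressivity of graph neural networks (GNNs) is usually measured against the Weisfeiler-Leman (WL) hierarchy. Message passing matches its first level (Morris et al., 2019; Xu et al., 2019), and networks on tuples of vertices match the higher ones. Some architectures, such as invariant graph networks (IGNs; Maron et al., 2019a), use only linear maps and ReLUs. Others multiply features, through matrix products (Maron et al., 2019b), feature-wise modulation (Brockschmidt, 2020) or gated linear units (Shazeer, 2020).

The WL hierarchy does not register this difference, because the matching results are non-uniform: the network may depend on the size of the graph. Morris et al. (2024, Challenges II.2, II.3 and II.5) ask for a theory that is uniform, accounts for such architectural choices, and quantifies their cost. We address these challenges for multiplication:

> Which graph properties can one fixed network decide with a given amount of gating, and how much extra order does it take to do without gating?

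Order is expensive, since order $k$ means $n^k$ feature vectors. The question is also harder for classification than for regression. A classifier need not compute the quantity $P$ that defines its decision boundary. Any function with the same sign will do, such as $P$ times an arbitrarily small positive factor.

Our answer is a graph parameter. The *branching depth* $\mathrm{bd}_k(F)$ counts how often a width-$k$ tree decomposition of $F$ must branch along a root-to-leaf path. We prove that order $k$ and gating depth $g$ suffice to decide whether the density of a connected pattern $F$ exceeds $1/2$ if and only if $\mathrm{bd}_k(F)\le g$. The same criterion governs all irreducible polynomial inequalities that change sign on graphs (Theorem 4.3). The number of piecewise linear layers is unrestricted throughout.

It follows that each level of gating is worth exactly $k+1$ orders for $k\geq 2$ (Theorem 4.6). It also follows that no fixed order and gating depth subsume plain message passing with products (Corollary 4.7). Finally, one neighborhood mean expresses a property that is out of reach at every order and gating depth (Theorem 4.8).

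Section 2 defines the model, Section 3 treats graphs of bounded size, and Section 4 presents the uniform results. The appendix contains the proofs.

### 1.1 Related Work

Folklore $k$-WL determines the homomorphism counts of patterns of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018) and of no others (Neuen, 2024). Lanzinger and Barceló (2024) extend this to linear combinations of counts. These results concern the information available to a network. Our lower bounds apply even to trees, for which 1-WL already has all the information.

In the uniform setting, Barceló et al. (2020) characterize the first-order classifiers expressible by message passing. Benedikt et al. (2024) compare bounded with unbounded piecewise linear activations, and Khalife (2023) shows that purely polynomial activations miss queries that ReLU expresses. Rosenbluth et al. (2023) separate aggregation functions, Grohe and Rosenbluth (2024) separate two kinds of messages, and Rosenbluth et al. (2024) separate attention from virtual nodes for regression. From the last three works we take the technique of describing a network on a parameterized graph family by finitely many closed-form expressions. The proof of Theorem 4.8 also compares denominators of rational functions, as in Rosenbluth et al. (2024). We know of no earlier result that separates gated from ungated classifiers at higher order, or one gating depth from the next.

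The closest results come from algebraic complexity. Pathwidth and treewidth govern the complexity of homomorphism polynomials for monotone branching programs and circuits (Komarath et al., 2023), and for symmetric skew and general circuits (Dwivedi et al., 2026; Dawar et al., 2025). These are the two ends of our scale. Those models have no comparisons and must output the polynomial itself, whereas ours may branch on values and only needs its sign.

Our proofs also use standard discrepancy estimates (Chor and Goldreich, 1988; Chung et al., 1989), the independence of pattern densities (Erdős et al., 1979), the treatment of a factor as an implicit function (Kaltofen, 1989; Bürgisser, 2004), and the three-branch argument for pathwidth (Ellis et al., 1994).

## 2 Preliminaries

Graphs are finite, simple and nonempty, and $n$ is the number of vertices of the input graph $G=(V,E)$. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $t(F,G)=\hom(F,G)/n^{|V(F)|}$ for the *density* of $F$. The *type* $\mathrm{tp}(x)$ of a tuple of vertices records which entries are equal and which are adjacent.

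**Piecewise Polynomials:** A piecewise polynomial function is given by finitely many real polynomials, its *tests*, and one polynomial, a *piece*, for each vector of signs of the tests. It is *piecewise linear* if all tests and pieces are affine. Continuity is not required.

**Networks:** A *network of order $k\ge 1$* computes features $h_1,\dots,h_J:V^k\to\mathbb R$ in turn, by
$$h_j(x)=\operatorname*{agg}_{w\in V:\ \mathrm{tp}(x,w)\in\Theta_j} M_{j,\mathrm{tp}(x,w)}\big(\mathrm{view}_j(x,w)\big).$$
The *guard* $\Theta_j$ is a set of types, and the *messages* $M_{j,\theta}$ are piecewise polynomial. Each feature has a possibly empty set of earlier features as *inputs*. The view lists their values on all $k$-tuples formed from entries of $(x,w)$. The aggregation is a sum, a sum divided by $n$, or a maximum. An empty aggregation gives $0$.

A feature is *graph-level* if its value never depends on $x$. The *head* of the network is a piecewise polynomial function of graph-level features, and the network *accepts* $G$ if the head is positive.

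The guard $w=x_1$ gives pointwise updates and renaming of arguments. The trivial guard gives readouts and virtual nodes. Features with fewer than $k$ arguments are padded with unused ones.

**Gating Depth:** A feature is *linear* if its messages are piecewise linear, and *gated* otherwise. Its *gating depth* is the largest gating depth of its inputs ($0$ if there are none), plus one if it is gated. The gating depth of a network is the maximum over its features. The head is not counted, and a gated feature may have any degree.

For example, a ReLU $k$-IGN is a network of order $k$ and gating depth $0$. The matrix-product networks of Maron et al. (2019b) with ReLU have order $2$, and each block adds one level of gating. Sigmoid gates and division by vertex degrees are outside the model.

**Branching Depth:** A *tree decomposition* of $F$ assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one.

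The *branching depth* of a rooted tree is the largest number of nodes with at least two children on a root-to-leaf path. Let $\mathrm{bd}_k(F)$ be the least branching depth of a rooted tree decomposition of $F$ of width at most $k$, or $\infty$ if there is none. Thus $\mathrm{bd}_k(F)=0$ means pathwidth at most $k$, and $\mathrm{bd}_k(F)<\infty$ means treewidth at most $k$. Passing to a subgraph cannot increase $\mathrm{bd}_k$.

## 3 Non-Uniform Classification on Graphs

The following folklore observation explains why gating plays no role in the non-uniform theory.

**Proposition 3.1.** *For every network of order $k$ and every $n_0$, some network of order $k$ whose messages and head are ReLU MLPs accepts the same graphs with at most $n_0$ vertices.*

On these graphs each message, and the head, is evaluated at finitely many points, and a ReLU MLP can interpolate those values. The size of the MLP grows with $n_0$, so this says nothing about a fixed network on larger graphs.

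## 4 Uniform Expressivity of Gated Networks

**Expressivity** A network *expresses* a graph property if it accepts exactly the graphs, of all sizes, that have the property. Let $\mathcal C(k,g)$ be the class of properties expressed by networks of order $k$ and gating depth at most $g$.

**Prelude** Let $F_1,\dots,F_r$ be pairwise non-isomorphic connected graphs, each with at least one edge. Let $f\in\mathbb R[t_1,\dots,t_r]$ be irreducible and depend on every variable, and put
$$f(G)=f\big(t(F_1,G),\dots,t(F_r,G)\big).$$
If $f(G)$ is positive for some graph and negative for another, we call the property $f(G)>0$ a *density inequality* with *patterns* $F_1,\dots,F_r$.

For $0<c<1$, examples are $t(F,G)>c$ and the clustering condition $t(K_3,G)>c\,t(K_{1,2},G)$. Disconnected patterns need no separate treatment, since their densities are products of connected ones.

### 4.1 Branching Depth Determines Which Inequalities Are Expressible

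Dynamic programming over a tree decomposition multiplies only where the tree branches. This gives the upper bound.

**Lemma 4.1.** *If $F$ is connected and $\mathrm{bd}_k(F)\le g$, then $\hom(F,G)$ is a graph-level feature of a network of order $k$ and gating depth at most $g$.*

The main work is to show that comparisons, maxima and the freedom to compute only a sign cannot improve on this.

**Lemma 4.2.** *If a density inequality has a pattern $F$ with $\mathrm{bd}_k(F)>g$, then no network of order $k$ and gating depth at most $g$ expresses it. For any $\eta(n)\to0$, this remains true if the network only has to be correct when $|f(G)|\ge\eta(n)$.*

The proof replaces each vertex $a$ of a large pseudorandom graph by $m_a$ twins and studies the network as a function of $m$. It has three steps.

1. Some comparison made by the network yields a nonzero polynomial $R(m)$ that vanishes on the decision boundary.
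2. The mixed derivatives of $R$ are sums of tree-shaped computations. Each of them either forgets a vertex of $F$ too early or puts the ends of an edge in different branches. They therefore have vanishing correlation with a sign function associated with $F$.
3. Implicit differentiation transfers the vanishing correlation from $R$ to the polynomial defining the boundary, whose correlation does not vanish.

The third step divides by a derivative of $R$, which could be tiny. We control it by moving along the boundary to a point with boundedly many nonzero coordinates.

The two lemmas give the characterization, since the head can evaluate the sign of $f$ from $n$ and the homomorphism counts.

**Theorem 4.3.** *For all $k\ge1$ and $g\ge0$, a density inequality belongs to $\mathcal C(k,g)$ if and only if $\mathrm{bd}_k(F)\le g$ for each of its patterns $F$.*

### 4.2 Each Level of Gating Is Worth $k+1$ Orders

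Gating can always be traded for order. The next lemma applies to all networks, whatever property they express.

**Lemma 4.4.** *Every property in $\mathcal C(k,g)$ is expressed by a network of order $(k+1)(g+1)-1$ whose messages and head are piecewise linear. If the original network has rational coefficients, ReLU MLPs suffice.*

Some patterns use up this entire budget.

**Lemma 4.5.** *For $k\ge2$ and $g\ge0$ there is a connected graph $F$ with $\mathrm{bd}_k(F)\le g$ and pathwidth at least $(k+1)(g+1)-1$. There is also a tree $F$ with $\mathrm{bd}_1(F)\le g$ and pathwidth at least $g+1$.*

Applying Theorem 4.3 to $t(F,G)>1/2$ for these patterns gives the exchange rate.

**Theorem 4.6.** *For $k\ge2$ and $g\ge0$,*
$$\mathcal C(k,g)\subseteq\mathcal C(K,0)\iff K\ge(k+1)(g+1)-1.$$
*For $k=1$, the least such $K$ lies between $g+1$ and $2g+1$.*

### 4.3 No Fixed Order and Gating Depth Subsume Gated Message Passing

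Trees already separate all levels of the hierarchy.

**Corollary 4.7.** *For all $k\ge1$ and $g\ge0$ there is a tree $T$ such that the property $t(T,G)>1/2$ lies in $\mathcal C(k,g+1)\setminus\mathcal C(k,g)$. The property is also expressed at order $1$ by neighborhood sums, pointwise products and sum readouts.*

In particular, for every $k$, some message-passing classifier with products is matched by no ReLU $k$-IGN of any width and depth.

### 4.4 Gating and Order Do Not Subsume Mean Aggregation

Neighborhood means cannot be simulated anywhere in the hierarchy. Let
$$\Psi(G)=\sum_{v:\ \deg v>0}\ \frac1{\deg v}\sum_{w:\ vw\in E}\deg w .$$

**Theorem 4.8.** *The property $\Psi(G)>n^2/2$ is expressed by a piecewise linear network of order $1$ extended by one neighborhood mean. It belongs to no class $\mathcal C(k,g)$.*

## 5 Conclusion

Once a single network must serve all graph sizes, multiplication is a resource of its own. For density inequalities it is measured exactly by branching depth, which runs from pathwidth to treewidth. For general classifiers of order $k\ge2$, removing it costs $k+1$ orders per level in the worst case.

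Our lower bounds concern exact classification and classification with a vanishing gap. They do not address a fixed gap. We leave open the exact exchange rate for $k=1$, and whether Theorem 4.3 survives the addition of neighborhood means.

## References

- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR 2020.
- M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP 2024.
- M. Brockschmidt. GNN-FiLM: Graph neural networks with feature-wise linear modulation. ICML 2020.
- P. Bürgisser. The complexity of factors of multivariate polynomials. Found. Comput. Math., 2004.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- F. Chung, R. Graham, R. Wilson. Quasi-random graphs. Combinatorica, 1989.
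- A. Dawar, B. Pago, T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. 2025.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.
- P. Dwivedi, B. Pago, T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343, 2026.
- J. Ellis, I. Sudborough, J. Turner. The vertex separation and search number of a graph. Inf. Comput., 1994.
- P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In Graph Theory and Related Topics, 1979.
- M. Grohe, E. Rosenbluth. Are targeted messages more effective? LICS 2024.
- E. Kaltofen. Factorization of polynomials given by straight-line programs. In Randomness and Computation, 1989.
- S. Khalife. Graph neural networks with polynomial activations have limited expressivity. 2023.
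- B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. Algorithmica, 2023.
- M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. ICLR 2024.
- L. Lovász. Large Networks and Graph Limits. AMS, 2012.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR 2019a.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS 2019b.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.
- C. Morris et al. Future directions in the theory of graph machine learning. arXiv:2402.02287, 2024.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. STACS 2024.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI 2023.
- E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin, M. Grohe. Distinguished in uniform: Self-attention vs. virtual nodes. ICLR 2024.
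- N. Shazeer. GLU variants improve Transformer. 2020.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

## A Networks on Blow-Ups

### A.1 Removing Division by $n$

We may assume that all aggregations are sums or maxima, without changing order or gating depth. To see this, we compute $n^{e_j}h_j$ in place of $h_j$, for suitable exponents $e_j$.

Multiplication by $n$ is a linear feature, since $\sum_w h(x)=n\,h(x)$. So we can bring the inputs of $h_j$ to a common exponent $e$. Let $d\ge1$ bound the degrees of its tests and pieces, with $d=1$ if $h_j$ is linear. For each such polynomial $p$, the value $n^{de}p(\mathrm{view})$ is a polynomial of degree at most $d$ in $n^e\,\mathrm{view}$ and $n^e$.

The factor $n^{de}$ preserves signs and commutes with sums and maxima. Omitting a division by $n$ raises the exponent by one. The head is treated in the same way.

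### A.2 Formal Features

Let $H$ be a graph and $m=(m_a)_{a\in V(H)}$ a vector of integers, each at least $k+1$. The *blow-up* $H[m]$ replaces each vertex $a$ by an independent set of $m_a$ vertices, its *class*, and each edge by a complete bipartite graph. Then
$$X_F(m):=\hom(F,H[m])=\sum_{\varphi:F\to H}\ \prod_{v\in V(F)}m_{\varphi(v)},$$
where $\varphi$ ranges over homomorphisms. This is a homogeneous polynomial in $m$, and $n=X_{K_1}$.

The *state* $q$ of a $k$-tuple $x$ records the classes of its entries and which entries are equal. There are $O(|V(H)|^k)$ states. Tuples with the same state are related by an automorphism, so features depend only on the state.

Given $q$, the vertex $w$ has the following *options*. It is one of the at most $k$ distinct entries of $x$, or it is a new vertex of some class $a$. The latter option has $m_a-c_a(q)\geq1$ representatives, where $c_a(q)$ counts the distinct entries of $x$ in class $a$. The state and the option determine $\mathrm{tp}(x,w)$ and the states of all tuples in the view.

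A *run* chooses a piece for every feature, state and option allowed by the guard. For every maximum and every state, it also chooses one allowed option, if there is one. For a given $H$ there are finitely many runs.

A run defines polynomials $h_j(q)\in\mathbb R[m]$, the *formal features*. Let $\Phi_{q,o}$ be the piece chosen for option $o$, evaluated on the earlier formal features, or $0$ if $o$ violates the guard. For a maximum, $h_j(q)$ is the chosen $\Phi_{q,o}$, or $0$ if there is none. For a sum,
$$h_j(q)=\sum_{o\text{ an entry of }x}\Phi_{q,o}-\sum_a c_a(q)\,\Phi_{q,a}+\sum_a m_a\Phi_{q,a}.$$
The first two sums have at most $k$ nonzero terms each. Expanding the pieces into monomials, we see that $h_j(q)$ is a sum of expressions of the forms
$$\alpha(q)\prod_{i=1}^p h_{j_i}(\tau_i(q))\qquad\text{and}\qquad\sum_a m_a\,\alpha(q,a)\prod_{i=1}^p h_{j_i}(\tau_i(q,a)).\tag{1}$$
Here the $h_{j_i}$ are inputs of $h_j$, and the $\tau_i$ take states as values. The number of expressions and the lists $(j_1,\dots,j_p)$ depend only on the network. The values of $\alpha$ lie in a finite set depending only on the network. **If $h_j$ is linear, then $p\le1$.**

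The *formal tests* of a run are the following polynomials in $m$:

- the tests of the messages, evaluated on each view;
- the differences $\Phi_{q,o}-\Phi_{q,o'}$ at maxima;
- the tests and pieces of the head, evaluated at one fixed state.

**Lemma A.1.** *The formal features and tests have degree at most $\Delta$ and coefficients in a finite set $\Lambda$, where $\Delta$ and $\Lambda$ depend only on the network.*

*Proof.* The property is preserved by sums and products of boundedly many polynomials, because a monomial of bounded degree has boundedly many factorizations. In the sum over $a$ in (1), a given monomial receives contributions only from the boundedly many $a$ whose variable occurs in it. Now use induction on $j$. ∎

### A.3 Decision Boundaries

The *leading form* of a nonzero polynomial is its homogeneous part of highest degree.

**Lemma A.2.** *Let $\Pi$ be a continuous, positively homogeneous function on the open positive orthant of $\mathbb R^{V(H)}$. Suppose that for each integer point $m$ of the orthant with $\Pi(m)\ne0$, and all large integers $\ell$, the network accepts $H[\ell m]$ exactly if $\Pi(m)>0$.*

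*Let $\Gamma$ be a connected analytic submanifold of the orthant such that $\Pi$ takes both signs in every neighborhood of each point of $\Gamma$. Then the leading form of some nonzero formal test vanishes on all of $\Gamma$.*

*Proof.* Break ties in maxima by a fixed order on the options. The computation on a blow-up then follows a unique run. Suppose that all formal tests of all runs have the same signs at two multiplicity vectors. By induction on the features, the two computations follow the same run, and so they reach the same decision.

Assume the conclusion fails. There are finitely many leading forms, and each restricts to a nonzero analytic function on $\Gamma$. So all of them are nonzero at some point of $\Gamma$, and keep their signs in a neighborhood of it.

Choose rational points $m^+,m^-$ in this neighborhood with $\Pi(m^+)>0>\Pi(m^-)$. For large $\ell$ divisible by their denominators, every formal test has the same sign at $\ell m^+$ and $\ell m^-$. The network then makes the same decision on both blow-ups, a contradiction. ∎

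## B The Lower Bound, Proofs

This appendix proves Lemma 4.2. Assume that a network of order $k$ and gating depth at most $g$ decides the inequality, in the weaker sense allowed by the lemma.

Among the patterns with $\mathrm{bd}_k>g$, choose one that is maximal under the subgraph relation. Call it $F=F_1$, with vertex set $[s]=\{1,\dots,s\}$. Since $\mathrm{bd}_k$ is monotone, no other pattern contains $F$ as a subgraph.

Put $s_i=|V(F_i)|$. For a sufficiently large integer $e$,
$$\mathbf P(X_0,\dots,X_r)=X_0^{\,e}\,f(X_1/X_0^{s_1},\dots,X_r/X_0^{s_r})$$
is a polynomial. For any base graph $H$, substitute $X_0=n$ and $X_i=X_{F_i}(m)$ into $\mathbf P$ and $\partial\mathbf P/\partial X_1$. Call the results $P(m)$ and $P^\dagger(m)$. The polynomial $P$ is homogeneous and has the sign of $f(H[m])$. Since $f(H[\ell m])$ does not depend on $\ell$, the hypothesis on the network in Lemma A.2 holds with $\Pi=P$.

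### B.1 A Regular Boundary Point

**Lemma B.1.** *There are a graph $H_0$, a positive real vector $m^0$ indexed by $V(H_0)$, and a coordinate $z$ such that $P(m^0)=0$, $\partial_zP(m^0)\neq0$ and $P^\dagger(m^0)\ne0$.*

*Proof.* Homomorphism counts from non-isomorphic graphs are linearly independent functions (Lovász, 2012, Chapter 5). So there are graphs $G_1,\dots,G_r$ for which the matrix $(\hom(F_i,G_j))_{i,j}$ is invertible. Choose $G^+,G^-$ with $f(G^+)>0>f(G^-)$. Let $H_0$ be the disjoint union of these $r+2$ graphs and one isolated vertex, and let $\mathbf t(m)=(X_{F_i}/n^{s_i})_{i\le r}$.

For $\lambda\in[0,1]$, give the vertices of $G^+$ multiplicity $\lambda+\varepsilon$, those of $G^-$ multiplicity $1-\lambda+\varepsilon$, and all others multiplicity $\varepsilon$. For small $\varepsilon>0$, the function $f\circ\mathbf t$ has opposite signs at the two ends of this segment.

Along the segment, $\mathbf t$ is a submersion. Indeed, vary the common multiplicity of $G_j$, and use the isolated vertex to keep $n$ fixed. Since $F_i$ is connected and has an edge, $X_{F_i}$ changes at rate $s_i\varepsilon^{s_i-1}\hom(F_i,G_j)$. These rates form an invertible matrix.

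Take a connected open neighborhood of the segment, inside the positive orthant, on which $\mathbf t$ is a submersion. Its image $O\subseteq\mathbb R^r$ is open and connected, and $f$ takes both signs on it. The polynomials $f$ and $\partial_1f$ are coprime. Their common zero set therefore has codimension at least two, so removing it leaves $O$ connected. Hence $O$ contains a zero of $f$ with $\partial_1f\ne0$.

Let $m^0$ be a preimage of this zero in the chosen neighborhood. There, $P=0$ and $P^\dagger=n^{e-s}\partial_1f\neq0$. The gradient of $P$ is $n^e\,\nabla(f\circ\mathbf t)\neq0$, which gives $z$. ∎

### B.2 A Correlation Test

Take disjoint sets $W_1,\dots,W_s$ of size $N$, and join vertices in different sets independently with probability $1/2$. Let $B(a,b)=1$ for adjacent pairs and $B(a,b)=-1$ otherwise. Put $\delta=N^{-1/3}$. For large $N$ we can fix an outcome such that
$$\Big|\operatorname*{\mathbb E}_{y\in W_v}\prod_{b\in S}B(b,y)\Big|\le\delta\quad\text{for all }v\text{ and all }S\subseteq\bigcup_{u\ne v}W_u\text{ with }1\le|S|\le2s.\tag{2}$$
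This is because there are polynomially many conditions, and by Hoeffding's inequality each fails with probability at most $2\exp(-N^{1/3}/2)$.

Let $H_N$ be the disjoint union of this graph and $H_0$. Extend $m^0$ by zeros. From now on, asymptotic notation refers to $N\to\infty$, with the network, $f$, $H_0$ and $m^0$ fixed.

For a function $\phi$ of $a=(a_1,\dots,a_s)\in W_1\times\dots\times W_s$, define
$$\operatorname{cor}(\phi)=\operatorname*{\mathbb E}_a\Big[\phi(a)\prod_{uv\in E(F)}B(a_u,a_v)\Big].$$
For $I\subseteq[s]$, let $\mathrm{out}(I)$ be the set of vertices of $F$ outside $I$ that have a neighbor in $I$.

**Lemma B.2.** *Let $|\phi_1|,|\phi_2|\le1$. Then $\operatorname{cor}(\phi)=o(1)$, uniformly, in each of the following cases.*

1. *$\phi=\phi_1\phi_2$, where for some edge $uv$ of $F$, $\phi_1$ does not depend on $a_v$ and $\phi_2$ does not depend on $a_u$.*
2. *$\phi(a)=\phi_1(a_{[s]\setminus I})\,\phi_2\big(\mu(a_{[s]\setminus I}),a_I\big)$, where $|\mathrm{out}(I)|\ge k+1$ and $\mu$ takes $O(N^k)$ values.*

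*Proof.* Let $(\chi_x)_{x\in X}$ be $\pm1$-valued functions of $y$ with $|\mathbb E_y\chi_x\chi_{x'}|\le\delta$ for $x\neq x'$. Let $\mu$ be a function on $X$ with fibers $X_1,\dots,X_Z$. Two applications of Cauchy–Schwarz give
$$
\begin{aligned}
\Big|\operatorname*{\mathbb E}_{x,y}\phi_1(x)\phi_2(\mu(x),y)\chi_x(y)\Big|
&\le\frac1{|X|}\sum_{i}\operatorname*{\mathbb E}_y\Big|\sum_{x\in X_i}\phi_1(x)\chi_x(y)\Big|\\
&\le\frac1{|X|}\sum_i\sqrt{|X_i|+\delta|X_i|^2}\ \le\ \sqrt{Z/|X|}+\sqrt\delta .
\end{aligned}\tag{3}
$$

In case 1, fix all coordinates except $x=a_u$ and $y=a_v$. Absorb the signs of the edges other than $uv$ into $\phi_1$ and $\phi_2$. By (2), we can apply (3) with $\chi_x(y)=B(x,y)$ and $Z=1$.

In case 2, let $x=a_{\mathrm{out}(I)}$ and $y=a_I$, and fix the other coordinates. Let $\chi_x(y)$ be the product of the signs of the edges between $\mathrm{out}(I)$ and $I$. Absorb the other signs into $\phi_1$ and $\phi_2$.

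The expectation $\mathbb E_y\chi_x\chi_{x'}$ is a product of one factor for each $v\in I$, each of absolute value at most $1$. If $x_u\ne x'_u$, then by (2) the factor of a neighbor $v\in I$ of $u$ has absolute value at most $\delta$. So (3) applies, with $Z/|X|=O(1/N)$. ∎

Call $\phi$ *split* if it is an $O(1)$-bounded function of $a_I$ times an $O(1)$-bounded function of $a_{[s]\setminus I}$, for some $\emptyset\neq I\subsetneq[s]$. Since $F$ is connected, case 1 shows that split functions have correlation $o(1)$.

### B.3 Blind Polynomials

For a function $Q$ of $m$, write $DQ(m)$ for the function
$$a\mapsto\frac{\partial^sQ}{\partial m_{a_1}\cdots\partial m_{a_s}}(m).$$
We consider sequences of polynomials $Q=Q_N$ in the variables of $H_N$, and usually omit the index $N$. A sequence is *bounded* if its degrees are bounded and all its coefficients lie in one finite set. It is *blind* if it is bounded and
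$$\max_\nu\big|\operatorname{cor}\big(D\partial^\nu Q(0)\big)\big|=o(1),$$
where $\nu$ ranges over all multi-indices.

**Lemma B.3.**

1. *If $Q$ is bounded, then all its partial derivatives are $O(1)$ at points with $\|m\|_1=O(1)$. If $Q$ is blind, then $\operatorname{cor}(DQ(m))=o(1)$ at such points.*
2. *Blind sequences are closed under fixed linear combinations, products, partial derivatives and taking a homogeneous part.*

*Proof.* Part 1 follows from Taylor expansion at $0$, since $\sum_\nu|m^\nu|/\nu!=\exp\|m\|_1$.

In part 2, boundedness is clear, and so is the claim for linear combinations. A derivative shifts $\nu$. Taking a homogeneous part either keeps $D\partial^\nu Q(0)$ or replaces it by $0$. For a product, Leibniz' rule gives $O(1)$ terms. A term in which the $s$ derivatives of $D$ all fall on one factor has correlation $o(1)$, because that factor is blind. Every other term is split. ∎

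**Lemma B.4.** *If $F'$ does not contain $F$ as a subgraph, then $X_{F'}$ is blind. The sequence $X_F$ is bounded, $DX_F$ does not depend on $m$, and*
$$\operatorname{cor}(DX_F)\to\kappa:=|\mathrm{Aut}(F)|\,2^{-|E(F)|}>0.$$

*Proof.* The coefficients of $X_{F'}$ are integers between $0$ and $|V(F')|!$. The function $D\partial^\nu X_{F'}(0)$ vanishes unless $s+|\nu|=|V(F')|$. In that case it is a sum over the bijections from $V(F')$ to the positions in the list of differentiated variables. Each summand is a product of adjacency indicators, one for each edge of $F'$.

If some edge $uv$ of $F$ is not the image of an edge of $F'$, then no indicator involves both $a_u$ and $a_v$, and Lemma B.2(1) applies. This proves the first claim.

For $F'=F$, only the automorphisms remain. Each contributes $\mathbb E_a\prod_{uv\in E(F)}\frac{1+B(a_u,a_v)}2$. Expand this product. Every nonempty product of signs has mean at most $\delta$ in absolute value, by (2) applied to a vertex occurring in it. So each automorphism contributes $2^{-|E(F)|}+O(\delta)$. ∎

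The next lemma is where branching depth enters.

**Lemma B.5.** *Every sequence of formal tests of the network on $H_N$ is blind.*

*Proof.* A formal test is one of finitely many fixed polynomials, evaluated on formal features. By Lemmas A.1 and B.3, it suffices to bound the correlations of the formal features, uniformly over runs and states.

*Tree functions.* An *$I$-tree*, for $I\subseteq[s]$, is a rooted tree in which every element of $I$ labels exactly one node, and each node has at most one label. A *tree function* $\phi(q,a_I)$ on it is defined recursively. Let $\phi_1,\dots,\phi_p$ be tree functions on the subtrees below the root, where $p\ge0$, with label sets $I_1,\dots,I_p$. Then
$$\phi=\alpha(q)\prod_i\phi_i(\tau_i(q),a_{I_i})\qquad\text{or}\qquad\phi=\alpha(q,a_v)\prod_i\phi_i(\tau_i(q,a_v),a_{I_i}),$$
according to whether the root is unlabeled or has label $v$. Here $|\alpha|\le1$, and the $\tau_i$ are arbitrary maps to states.

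*Derivatives are sums of tree functions.* Fix $I\subseteq[s]$ and $\nu$ with $|\nu|\le\Delta$. We claim that
$$(q,a_I)\mapsto\Big(\partial^\nu\prod_{v\in I}\frac{\partial}{\partial m_{a_v}}\Big)h_j(q)\Big|_{m=0}$$
is a linear combination of $O(1)$ tree functions with $O(1)$ coefficients, on $I$-trees whose branching depth is at most the gating depth of $h_j$.

We use induction on $j$ and apply Leibniz' rule to (1). In an expression of the first form, the derivatives are distributed over the $p$ factors. This gives an unlabeled root with $p$ children.

In an expression of the second form, a term survives at $m=0$ only if exactly one derivative falls on the explicit factor $m_a$. If that derivative is $\partial/\partial m_{a_v}$, it forces $a=a_v$ and gives a root labeled $v$. If it comes from $\partial^\nu$, it forces $a$ to be a fixed class and gives an unlabeled root. The remaining derivatives are again distributed over the $p$ factors.

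In both forms, the induction hypothesis applies to the factors. The root has several children only if $h_j$ is gated. This proves the claim.

*Tree functions have small correlation.* Multi-indices with $|\nu|>\Delta$ give zero. So it remains to show that $\operatorname{cor}(\phi(q,\cdot))=o(1)$, for each fixed state $q$ and each tree function $\phi$ on an $[s]$-tree of branching depth at most $g$.

Such a function is a product of one factor per node. The factor at a node depends only on the coordinates that label the path from the root to that node. Let $I_t$ be the set of labels in the subtree of a node $t$. There are three cases.

(a) Some edge $uv$ of $F$ has its ends at incomparable nodes. Then no factor involves both $a_u$ and $a_v$, and Lemma B.2(1) applies.

(b) Some node $t$ has $|\mathrm{out}(I_t)|\ge k+1$. The factors outside the subtree of $t$ do not involve $a_{I_t}$. The factors inside depend on the other coordinates only through the state passed to $t$. There are $O(N^k)$ states, so Lemma B.2(2) applies.

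(c) Neither (a) nor (b) holds. Give each node $t$ the bag consisting of $\mathrm{out}(I_t)$ and its own label, if any. Each bag has at most $k+1$ vertices. An edge lies in the bag of the node labeled by its lower end. A vertex $u$ occurs exactly at its own node and along the paths from there down to the nodes of its lower neighbors. This is a tree decomposition witnessing $\mathrm{bd}_k(F)\le g$, so this case cannot occur. ∎

### B.4 From a Multiple to the Boundary

Write $m=(z,y)$ and $m^0=(z^0,y^0)$, with $z$ from Lemma B.1. The sequences $P$ and $P^\dagger$ are bounded. By Lemma B.3(1), they and their derivatives are Lipschitz near $m^0$ in the $\ell_1$-norm, with constants independent of $N$.

So there are constants $c>0$ and $0<\varepsilon'<\varepsilon<z^0$, independent of $N$, with the following properties. Put $U=\{y:\|y-y^0\|_1<\varepsilon'\}$.

- For $y\in U$ and $|z-z^0|\le\varepsilon$, we have $|\partial_zP|\ge c$ and $|P^\dagger|\ge c$.
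- For $y\in U$, the values $P(z^0-\varepsilon,y)$ and $P(z^0+\varepsilon,y)$ have opposite signs.

Thus $P(\cdot,y)$ has a unique root $\zeta(y)$ in this interval, and $\zeta$ is analytic on $U$. By implicit differentiation, its partial derivatives of order at most $s$ are $O(1)$.

**Lemma B.6.** *Let $R$ be a blind sequence of nonzero polynomials with $R(\zeta(y),y)=0$ on $U$. Then there are points $m^*=(\zeta(y^*),y^*)$, with $y^*=y^*_N\in U$, such that $\operatorname{cor}(DP(m^*))=o(1)$.*

*Proof.* *Step 1: reduction to a simple zero.* Since $\zeta$ is analytic and $U$ is connected, some irreducible factor $P_1$ of $P$ vanishes on the whole graph of $\zeta$. It must involve $z$.

We use a standard property of resultants. If $P_1$ does not divide a polynomial $S$, then $\mathrm{Res}_z(P_1,S)$ is a nonzero polynomial in $y$ of degree at most $\deg P_1\cdot\deg S$. It vanishes at every $y$ for which $P_1(\cdot,y)$ and $S(\cdot,y)$ have a common root.

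It follows that $P_1$ divides $R$. Write $R=P_1^dS$, with $d\ge1$ and $P_1\nmid S$. Put $Q=\partial_z^{d-1}R$. Since $d$ is bounded, $Q$ is blind. Moreover $P_1\mid Q$, and
$$\partial_zQ\equiv d!\,(\partial_zP_1)^d\,S\not\equiv0\pmod{P_1}.$$
So $\psi=\mathrm{Res}_z(P_1,\partial_zQ)$ is nonzero, and its degree is at most a constant $\Delta'\ge1$. Whenever $y\in U$ and $\psi(y)\ne0$, we have $\partial_zQ(\zeta(y),y)\ne0$.

*Step 2: a point where the derivative is not small.* Pick a monomial of the polynomial $u\mapsto\psi(y^0+u)$, and set all variables outside that monomial to zero. A nonzero polynomial in at most $\Delta'$ variables remains. It is nonzero at some point $u$ with coordinates in $\{0,\xi,\dots,\Delta'\xi\}$, where $\xi=\varepsilon'/(2\Delta'^2)$. Let $y^*=y^0+u\in U$.

The vector $y^*$ has $O(1)$ nonzero entries, and they lie in a finite set independent of $N$. Since $P$ and $Q$ are bounded, the univariate polynomials $P(\cdot,y^*)$ and $Q(\cdot,y^*)$ range over a finite set as $N$ varies. The first is nonzero and has $\zeta(y^*)$ as a root. Hence $\partial_zQ(m^*)$ takes only finitely many values, none of them zero. Therefore
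$$|\partial_zQ(m^*)|=\Omega(1).\tag{4}$$

*Step 3: implicit differentiation.* For $Y\in\{P,Q\}$, apply $D$ to the identity $Y(\zeta(y),y)=0$. Note that $z$ belongs to $H_0$, so it is none of the variables $m_{a_v}$.

The chain rule gives the terms $DY(m^*)$ and $\partial_zY(m^*)\,D\zeta(y^*)$, and $O(1)$ further terms. Each further term contains a derivative of $\zeta$ with respect to the variables indexed by $a_I$, for some $\emptyset\ne I\subsetneq[s]$. Its other factors are bounded and depend only on $a_{[s]\setminus I}$. These terms are split, so
$$\operatorname{cor}(DY(m^*))=-\partial_zY(m^*)\operatorname{cor}(D\zeta(y^*))+o(1).$$
For $Y=Q$, the left side is $o(1)$ by Lemma B.3(1). By (4), $\operatorname{cor}(D\zeta(y^*))=o(1)$. The equation for $Y=P$ now gives the claim. ∎

### B.5 Proof of Lemma 4.2

Apply Lemma A.2 to $H_N$ and $\Pi=P$, with $\Gamma$ the graph of $\zeta$ over the part of $U$ where all coordinates are positive. That part is nonempty, open and convex. We obtain a nonzero leading form $R$ of a formal test that vanishes on $\Gamma$. By analyticity, it vanishes on the whole graph of $\zeta$.

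By Lemmas B.5 and B.3, $R$ is blind. Lemma B.6 gives points $m^*$ with $\operatorname{cor}(DP(m^*))=o(1)$.

On the other hand, put $F_0=K_1$. The chain rule gives
$$DP(m^*)=\sum_{i=0}^r\frac{\partial\mathbf P}{\partial X_i}\,DX_{F_i}(m^*)+\big(O(1)\text{ split terms}\big),$$
where the coefficients $\partial\mathbf P/\partial X_i$ are evaluated at $m^*$ and are $O(1)$. For $i\ne1$, the graph $F_i$ does not contain $F$. Lemmas B.4 and B.3 therefore yield
$$\operatorname{cor}(DP(m^*))=\kappa\,P^\dagger(m^*)+o(1).$$
Since $|P^\dagger(m^*)|\ge c$ and $\kappa>0$, this is a contradiction. ∎

## C Remaining Proofs

**Proof of Lemma 4.1.** Take a decomposition witnessing $\mathrm{bd}_k(F)\le g$, and normalize it in three steps, none of which increases width or branching depth.

1. Delete the nodes with empty bags. The rest form a tree, because $F$ is connected.
2. Merge each node into its parent whenever its bag is contained in the parent's bag.
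3. Replace each node by a path that introduces its new vertices one at a time.

Now every bag has the form $\sigma_t\cup\{v_t\}$. Here $\sigma_t$ is the intersection with the parent's bag, empty at the root, and $v_t\notin\sigma_t$. In particular $|\sigma_t|\le k$. For $x\in V^{\sigma_t}$ define
$$c_t(x)=\sum_{w}\ \prod_{t'\text{ child of }t}c_{t'}\big((x,w)|_{\sigma_{t'}}\big),$$
where $w$ is the image of $v_t$ and ranges over the vertices adjacent to $x_u$ for every neighbor $u\in\sigma_t$ of $v_t$.

Each vertex of $F$ is summed over once, and each edge is checked at the node that introduces its lower end. So the root feature equals $\hom(F,G)$. The feature $c_t$ is gated only if $t$ has at least two children. ∎

**Proof of Lemma 4.4.** By Appendix A.1, assume that all aggregations are sums or maxima. Put $K_d=k+d(k+1)$ and $K=K_g$. Call a function of at most $K$ vertices *available* if it is a feature of an order-$K$ network with only linear features. Available functions are closed under identifying arguments and under pointwise piecewise linear maps.

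We prove the following by induction on $j$.

> If $h_j$ has gating depth $d$, and $\phi(y)$ is available with $|y|\le K-K_d$ arguments, then $(y,x)\mapsto\phi(y)h_j(x)$ is available.

Taking $\phi=1$ shows that $h_j$ itself is available. By splitting $\phi$ into its positive and negative parts, we may assume $\phi\ge0$. Then $\phi$ commutes with both aggregations. Since $|y|+k\le K$, it suffices to write $\phi(y)M(\mathrm{view}_j(x,w))$ as a piecewise linear function of available functions, evaluated on tuples from $(y,x,w)$.

Suppose $h_j$ is linear. For each input $h_i$, both $h_i$ and $\phi h_i$ are available by induction. The tests of $M$ are affine in the values of the $h_i$. Each piece times $\phi$ is linear in $\phi$ and the values of the $\phi h_i$.

Suppose $h_j$ is gated. Its inputs have gating depth at most $d-1$, and the tuple $(y,x,w)$ has at most $K-K_{d-1}$ entries. By induction, we can multiply any available function of $(y,x,w)$ by $h_i(x')$, with fresh arguments $x'$. We can then identify $x'$ with a tuple from $(x,w)$. Repeating this makes every monomial in the view available, with and without the factor $\phi(y)$. The tests, and the pieces times $\phi$, are linear in these. This completes the induction.

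With $y$ empty, the same statement gives all monomials in the graph-level features. So the head also becomes piecewise linear.

Finally, suppose the coefficients are rational. Then all tests take values in $\frac1L\mathbb Z$ for a fixed integer $L$. All pieces are bounded in absolute value by some $A=Cn^e$, which can be computed by sums. The indicator of $T>0$ is $\mathrm{ReLU}(LT)-\mathrm{ReLU}(LT-1)$, so ReLUs compute the indicator $b$ of each sign vector. The corresponding piece $p$ is selected by
$$bp=\mathrm{ReLU}(p-A_b)-\mathrm{ReLU}(-p-A_b),\qquad A_b=(1-b)A.$$
It remains to obtain $A_b$ without a product. For each test $T$, the value $A\cdot LT$ is linear in $A$ and in the features multiplied by $A$, and these are computed by repeated sums. Hence
$$A\cdot[T>0]=\mathrm{ReLU}(A\cdot LT)-\mathrm{ReLU}(A\cdot LT-A)$$
is computed by ReLUs, and so are $A\cdot[T<0]$ and $A\cdot[T=0]$. Then $bA$ is a minimum of such values, and $A_b=A-bA$. ∎

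**Proof of Lemma 4.5.** Let $k\ge2$. We construct connected graphs $E_g$, each with a distinguished *root clique* of size $k+1$. Start with $E_0=K_{k+1}$.

For $E_g$, take a new root clique $\beta$ and three distinct vertices $u_1,u_2,u_3\in\beta$. For each $i\in\{1,2,3\}$, take a family of $2k+1$ copies of $E_{g-1}$. In each copy of family $i$, join one vertex $c$ of its root clique to all of $\beta\setminus\{u_i\}$.

For the decomposition, use $\beta$ as the root bag. For each copy, attach the bag $(\beta\setminus\{u_i\})\cup\{c\}$, followed by the decomposition of the copy. This shows $\mathrm{bd}_k(E_g)\le g$.

We claim that every path decomposition of $E_g$ has a bag with at least $(k+1)(g+1)$ vertices. For $g=0$ this holds because a clique lies in one bag. For $g\geq1$, induction gives each copy a position whose bag contains at least $(k+1)g$ vertices of that copy.

Order each family by position, and rename the families so that their median positions satisfy $p_1\le p_2\le p_3$. We form $k+1$ disjoint connected sets that avoid the median copy of family 2.

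- Each of the $k$ vertices of $\beta\setminus\{u_2\}$ is grouped with its own copy from the first $k$ of family 2, and its own copy from the last $k$.
- The vertex $u_2$ is grouped with the median copies of families 1 and 3.

Each set meets a bag at a position at most $p_2$ and a bag at a position at least $p_2$. Being connected, it meets the bag at $p_2$. That bag therefore has at least $(k+1)g+k+1$ vertices.

For the trees, start with $K_2$, rooted at one end. At each step, join a new root $u$ to the roots $c$ of three copies of the previous tree. The root bag $\{u\}$, with children $\{u,c\}$ followed by the decompositions of the copies, shows $\mathrm{bd}_1\le g$. In a path decomposition, $u$ and the two outer copies form a connected set that meets the large bag of the median copy. By induction, some bag has at least $g+2$ vertices. ∎

**Proof of Theorem 4.6.** Lemma 4.4 gives the inclusions. For the converse, take $F$ from Lemma 4.5. By Theorem 4.3, the property $t(F,G)>1/2$ lies in $\mathcal C(k,g)$, and it lies in $\mathcal C(K,0)$ only if $K$ is at least the pathwidth of $F$. ∎

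**Proof of Corollary 4.7.** By Theorem 4.3 and Lemma 4.4, a tree with $\mathrm{bd}_k\le g$ has pathwidth at most $(k+1)(g+1)-1$. By Lemma 4.5, $\mathrm{bd}_k$ is therefore unbounded on trees.

Adding a leaf $v$ at a vertex $u$ raises $\mathrm{bd}_k$ by at most one, since we can attach a bag $\{u,v\}$ below any bag containing $u$. As $\mathrm{bd}_k(K_2)=0$, some tree $T$ has $\mathrm{bd}_k(T)=g+1$. Theorem 4.3 gives the separation.

For the last claim, root $T$ and compute
$$c_v(x)=\prod_{u\text{ child of }v}\ \sum_{w:\ xw\in E}c_u(w).$$
A sum readout of the root feature gives $\hom(T,G)$, which the head compares with $n^{|V(T)|}/2$. ∎

**Proof of Theorem 4.8.** A neighborhood sum, a neighborhood mean and a sum readout compute $\Psi$. Two sums over all vertices compute $n^2$. This proves the first claim.

Suppose that a network without neighborhood means expresses the property. Take $\Delta\geq1$ from Lemma A.1 and fix $r>2\Delta$. Let $H$ have vertices $u,c_1,\dots,c_r,w_1,\dots,w_r$, edges $uc_i$ and $c_iw_i$, and one further isolated vertex. Use the same letters for the multiplicities, and put $C=\sum_ic_i$. On blow-ups of $H$,
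$$\Psi=\frac uC\sum_ic_i(u+w_i)+\sum_iw_i(u+w_i)+\sum_i\frac{c_i(uC+w_ic_i)}{u+w_i}.$$
At $w_i=-u$, the $i$-th numerator in the last sum is the nonzero polynomial $c_iu(C-c_i)$. So the reduced denominator of $\Psi$ is divisible by $\prod_i(u+w_i)$.

Use $y=(u,c,w)$ and the total size $n$ as coordinates. Since $\Psi\ge u^2$, there is an open ball of positive $y$, with $u$ much larger than the other entries, on which $\sqrt{2\Psi(y)}>\|y\|_1$. Over this ball, the hypersurface $n=\sqrt{2\Psi(y)}$ lies in the positive orthant.

Apply Lemma A.2 with $\Pi=\Psi-n^2/2$. It gives a nonzero polynomial $R(y,n)$ of degree at most $\Delta$ that vanishes on this hypersurface. Write $R(y,n)R(y,-n)=S(y,n^2)$. Then $S\neq0$, and $S(y,2\Psi(y))=0$ as a rational function.

By the rational root theorem over $\mathbb R[y]$, the reduced denominator of $\Psi$ divides the leading coefficient of $S$ in its last variable. That coefficient has degree at most $2\Delta<r$, a contradiction. ∎
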